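# When relaxation accelerates Douglas–Rachford splitting: a gap theorem with partial participation and error feedback

Claude

*Autonomous unpublished manuscript*

**Introduction:** Federated Douglas–Rachford methods contain a relaxation parameter that is often compared to momentum. We ask for which problems this parameter, with no other change to the algorithm, can improve the order of convergence.

**Methods:** We allow arbitrary predetermined relaxation schedules, and any class of Lipschitz monotone client operators that contains its own linearizations in all linear coordinates. We attach to the class an angle $\theta\in[0,\pi/2]$ and compare the random iteration with a continuous flow on a recursively graded mesh.

**Results:** There are exactly two regimes. If $\theta=\pi/2$, the best last-iterate residual after $K$ rounds is $K^{-1/2+o(1)}$. If $\theta<\pi/2$, it is $K^{-1-\Theta(\sqrt p\cos\theta)}$ for participation probability $p$ and step size $\gamma\le1/L$. The accelerated rate persists under compression with error feedback, up to an additive term proportional to the compressor error and to $\log K$.

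**Discussion:** Planar rotations are the only obstruction to acceleration by relaxation. Neither momentum nor an objective function is needed, and no such class has an optimal exponent in $(1/2,1]$.

**KEYWORDS:** error feedback, federated learning, monotone operators, operator splitting, over-relaxation, partial participation

## 1 Introduction

Operator splitting divides a federated problem into local resolvent steps and one proximal step at the server. We study the problem

$$\text{find } x\in\mathbb R^d \text{ such that } 0\in\frac1N\sum_{i=1}^N A_i(x)+\partial g(x),\tag{1}$$

where client $i$ holds a monotone $L$-Lipschitz map $A_i$, and $g$ is proper, closed and convex. The choice $A_i=\nabla f_i$ gives convex federated composite optimization. Other choices give minimax problems and games.

Xue and Wang (2026) combine relaxed Douglas–Rachford (DR) splitting, partial participation and error feedback in the algorithm EF-Feddr. They motivate relaxation by an analogy with the heavy ball method and study it experimentally. Their non-convex analysis uses a constant parameter $\lambda<2$, which affects only the constants in the bound. This leaves open whether relaxation can act like momentum in such an algorithm, and on which problems.

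Long steps are known to accelerate gradient descent, but the proofs combine inequalities between values of a convex objective. The DR displacement is generally not a gradient, even when every $A_i$ is one. Client sampling adds a second difficulty, because the noise in a long step can be larger than its mean.

Our contributions are as follows.

- **A classification.** For every admissible class of client operators, the optimal exponent of relaxed DR splitting is either $1/2$ or strictly larger than $1$. A single angle decides which. For $\gamma\le 1/L$, we determine the excess over $1$ up to an absolute factor (Theorem 2).
- **Acceleration without momentum or a potential.** Step sizes alone give the residual $O(K^{-1-\chi})$, with $\chi>0$, for every Lipschitz sectorial operator, even under multiplicative noise (Theorem 1). The best possible rate for general nonexpansive maps is $K^{-1}$, even for methods with memory.
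- **Federated consequences.** The accelerated rate holds for the EF-Feddr iteration with any step size $\gamma$ and any participation probability (Corollary 1). It also holds for FedAvg and FedProx when only the server learning rate is scheduled (Corollary 2).

## 2 Related work

### 2.1 Operator splitting and error feedback

FedDR (Tran-Dinh et al., 2021) is a randomized block-coordinate DR method. EF-Feddr adds the error compensation of Seide et al. (2014).

We state all rates for the unsquared residual. Deterministic DR splitting has rate $o(K^{-1/2})$ in general. Davis and Yin (2017) obtain $o(K^{-1})$ for convex minimization with one smooth term and a restricted step size. Liu and Hu (2026) give sharp objective bounds for certain bounded relaxation schedules.

Anchoring gives $O(K^{-1})$ for every nonexpansive map (Lieder, 2021), and this is optimal among deterministic methods (Park and Ryu, 2022). Under partial participation, Tran-Dinh and Luo (2023) reach $o(K^{-1})$ by adding momentum and a correction term to DR splitting.

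### 2.2 Acceleration by long steps

Altschuler and Parrilo (2025) and Grimmer et al. (2023) showed that step sizes alone accelerate gradient descent. The silver exponent $\log_2(1+\sqrt2)$ is optimal for predetermined schedules (Jeong and Hong, 2026). There are extensions to proximal gradient descent (Bok and Altschuler, 2025) and to strongly convex stochastic minimization (Bai and Zhou, 2026).

The closest work on relaxation is Wang et al. (2024). They obtain the silver exponent for the relaxed proximal point method, which is gradient descent on a Moreau envelope. We take from this literature the idea of placing one long step between two copies of a shorter schedule. Our analysis uses no function values.

### 2.3 Sectorial operators

The three-point condition below is a variant of angle-boundedness (Brézis and Browder, 1975; Baillon and Haddad, 1977). Lemma 3(b) is an analogue of the smoothing estimate for gradient flows (Brézis, 1973). We claim no priority for smoothing by angle-bounded flows, and include a proof because we need the constant. Discretizations of these flows are studied by Nochetto et al. (2000).

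Lemma 4 is a stochastic estimate in the style of Kobayashi (1975). Graded meshes are standard for parabolic equations, and halving time windows appear in last-iterate analyses such as Jain et al. (2019). Lemma 8 is a corner version of Markov's inequality, in the spirit of Szegő (1925).

## 3 Scheduled relaxation with error feedback

Table 1 collects the notation. The letters $C,c>0$ denote absolute constants that may change from line to line.

**TABLE 1** Main notation.

| Notation | Description |
|---|---|
| $N,\ K$ | Numbers of clients and rounds |
| $S_k,\ p$ | Active clients and participation probability |
| $\gamma,\ \lambda_k$ | Step size and relaxation parameter |
| $Q,\ \nu$ | Compressor and its error level |
| $\theta,\ \sigma$ | Angle of a class and sector constant of a map |
| $G,\ \Phi_t$ | Displacement operator and its flow |
| $\lVert X\rVert_2$ | $(\mathbb E\lVert X\rVert^2)^{1/2}$ |

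### 3.1 Problem formulation

The *angle* of a monotone matrix $M$ is the least $\theta\in[0,\pi/2)$ for which

$$|\langle Mx,y\rangle-\langle My,x\rangle|\le\tan\theta\,\big(\langle Mx,x\rangle+\langle My,y\rangle\big)\quad\text{for all }x,y.\tag{2}$$

If there is no such $\theta$, the angle is $\pi/2$. Multiplication by $re^{\mathrm i\theta}$ on $\mathbb C=\mathbb R^2$ has angle $\theta$.

**Definition 1.** A nonempty class $\mathfrak A$ of Lipschitz monotone maps on Euclidean spaces is *admissible* if it contains the linear map $T^\top MT$ whenever $M$ is a Jacobian of one of its members and $T$ is a matrix of compatible size. Its angle $\theta(\mathfrak A)$ is the supremum of the angles of the Jacobians of its members.

Gradients of smooth convex functions form an admissible class of angle $0$. The Lipschitz $n$-cyclically monotone maps form one of angle $\pi/n$ (Asplund, 1970). An admissible class containing the operator of the game $\min_u\max_v uv$ has angle $\pi/2$.

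For a monotone map $G$, put

$$E(a,b)=\langle Ga-Gb,a-b\rangle,\qquad \mathcal E(a,b,c)=E(a,b)+E(b,c)+E(a,c).$$

**Definition 2.** For $\sigma\ge1$, a monotone map $G$ is *$\sigma$-sectorial* if

$$|\langle Gc-Gb,a-b\rangle|\le\sigma\,\mathcal E(a,b,c)\quad\text{for all }a,b,c.\tag{3}$$

Subgradients of a convex function satisfy (3) with $\sigma=1$. Indeed, the inner product equals $D(a,b)+D(b,c)-D(a,c)$, where the Bregman divergence $D$ satisfies $0\le D\le E$.

### 3.2 The algorithm

**Algorithm 1.** EF-Feddr with scheduled relaxation.

> **Initialization.** Each client starts from $y_i^0$, computes $z_i^0=(I+\gamma A_i)^{-1}y_i^0$, sends $x_i^0=Q(2z_i^0-y_i^0)$, and stores $e_i^0=2z_i^0-y_i^0-x_i^0$. The server sets $x^0=\operatorname{prox}_{\gamma g}(\frac1N\sum_i x_i^0)$.
>
> **For** $k=0,\dots,K-1$:
> 1. Sample $S_k$. Inactive clients keep their variables. Each $i\in S_k$ computes
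>    - $y_i^{k+1}=y_i^k+\lambda_k(x^k-z_i^k)$,
>    - $z_i^{k+1}=(I+\gamma A_i)^{-1}y_i^{k+1}$,
>    - $x_i^{k+1}=Q(2z_i^{k+1}-y_i^{k+1}+e_i^k)$, which it sends,
>    - $e_i^{k+1}=2z_i^{k+1}-y_i^{k+1}+e_i^k-x_i^{k+1}$.
> 2. The server sets $x^{k+1}=\operatorname{prox}_{\gamma g}(\frac1N\sum_{i=1}^N x_i^{k+1})$.

The server averages the latest messages of all clients. This is the convention of FedDR and of the analysis of Xue and Wang, although their pseudocode averages only over $S_k$.

Give $\mathcal H=(\mathbb R^d)^N$ the inner product $\frac1N\sum_i\langle y_i,y_i'\rangle$. For $y\in\mathcal H$, define

$$z_i=(I+\gamma A_i)^{-1}y_i,\qquad x(y)=\operatorname{prox}_{\gamma g}\Big(\frac1N\sum_i(2z_i-y_i)\Big),\qquad G(y)_i=z_i-x(y).\tag{4}$$

The *residual* is $\|G(y)\|$. A solution $x^*$ of (1) gives a zero $y^*$ of $G$ through $y_i^*=x^*+\gamma A_i(x^*)$.

### 3.3 The relaxation schedule

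The schedule uses absolute constants $\varepsilon\le1/9$ and $\delta_0\le1$, which are fixed in the proof of Lemma 5. Given $\sigma$ and $p$, set

$$\kappa=14\sigma,\qquad \delta=\delta_0/\kappa,\qquad \eta=\delta\sqrt{\varepsilon p},\qquad m=\lceil64^2/(\varepsilon\delta^2p)\rceil.$$

For each real $H\ge1$, we define a *block* $\mathsf B(H)$, a list of positive steps with sum $H$.

If $H<16$, the block consists of $m$ equal steps and is called *short*.

If $H\ge16$, put $T=(1-\eta)H/2\in[H/3,H/2]$ and

$$w(s)=1+\frac{\varepsilon}{T}\min(s,T-s)^2,\qquad 0\le s\le T.$$

The measure $ds/w(s)$ has total mass at least $1$. Choose nodes $0=s_0<\dots<s_M=T$ that cut it into equal masses in $[1,2)$, and let $\ell_l=s_l-s_{l-1}$. The *ramp* $\mathsf R$ is the concatenation of $\mathsf B(\ell_1),\dots,\mathsf B(\ell_M)$, and

$$\mathsf B(H)=(\mathsf R,\ \eta H,\ \mathsf R).$$

The recursion terminates because $\ell_l\le H/2$. On each piece, $\min w\le\ell_l\le2\max w$. Since $w$ is $\varepsilon$-Lipschitz, this gives $\max w\le2\min w$. Hence

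$$\ell_l\ge1,\qquad w(s)/2\le\ell_l\le4w(s)\quad\text{for }s\in[s_{l-1},s_l].\tag{5}$$

## 4 Theoretical results

**Assumption 1.** Problem (1) has a solution. We write $R=\|y^0-y^*\|$.

**Assumption 2.** The sets $S_k$ are i.i.d. with $\mathbb P(i\in S_k)=p>0$ for every $i$. Each call of $Q$ uses fresh randomness, independent of these sets, and $\mathbb E\|Q(v)-v\|^2\le\nu^2$ for all $v$.

We analyze the general recursion

$$y^{k+1}=y^k-\tau_kv^k,\qquad \mathbb E[v^k\mid\mathcal F_k]=G(y^k)+b^k,\qquad \mathbb E[\|v^k\|^2\mid\mathcal F_k]\le\frac{\|G(y^k)+b^k\|^2}{p}.\tag{6}$$

Here $y^0$ and the steps $\tau_k\ge0$ are deterministic, $y^k$ and $b^k$ are adapted to the filtration $(\mathcal F_k)$, and $\|b^k\|_2\le\beta$.

Algorithm 1 has this form with

$$\tau_k=p\lambda_k,\qquad v_i^k=p^{-1}\mathbf 1_{i\in S_k}(z_i^k-x^k),\qquad b_i^k=x(y^k)-x^k.$$

Each stored message differs from $2z_i^k-y_i^k$ by at most two compression errors. Conditional on the whole sequence $(S_k)$, each error has second moment at most $\nu^2$. Since the proximal map is nonexpansive, we can take $\beta=2\nu$.

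### 4.1 Geometry of the splitting operator

**Lemma 1.** *Let $A$ be monotone and $L$-Lipschitz, and suppose all its Jacobians have angle at most $\theta<\pi/2$. Then $A$ is $(C/\cos\theta)$-sectorial, and*

$$\|Aa-Ab\|^2\le\frac{2L}{\cos^2\theta}\langle Aa-Ab,a-b\rangle.\tag{7}$$

*Proof.* Inequality (2) is preserved by averaging matrices. By mollification and passage to the limit, we may assume that $A$ is smooth.

Let $M$ be a Jacobian. Apply (2) to $(tx,y/t)$, optimize over $t>0$, and use Cauchy–Schwarz for the symmetric part. This gives

$$|\langle Mx,y\rangle|\le(1+\tan\theta)\langle Mx,x\rangle^{1/2}\langle My,y\rangle^{1/2}.$$

Thus $\|Mx\|^2\le2L\langle Mx,x\rangle/\cos^2\theta$. Integration along a segment and Jensen's inequality prove (7).

Now fix $a,b,c$ and write $\mathcal E=\mathcal E(a,b,c)$. Let $v_1,v_2,v_3$ be the vertices of an equilateral triangle on the unit circle, and choose an affine map $v\mapsto z+Tv$ that sends them to $a,b,c$. The planar field $B(v)=T^\top A(z+Tv)$ is monotone, has the same three values of $E$, and satisfies

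$$|\operatorname{curl}B|\le\tan\theta\,\operatorname{div}B.$$

Let $J$ be rotation by $\pi/2$. The linear map $(u_j)_j\mapsto(\langle u_j-u_l,v_j-v_l\rangle)_{j<l}$ has as its kernel exactly the rigid motions $u_j=u+\omega Jv_j$. So there are $u,\omega$ such that the monotone field $\widetilde B(v)=B(v)-u-\omega Jv$ satisfies $\|\widetilde B(v_j)\|\le C\mathcal E$.

For $\|v\|\le1/4$, monotonicity gives

$$\langle\widetilde B(v),v_j-v\rangle\le\langle\widetilde B(v_j),v_j-v\rangle\le C\mathcal E.$$

The triangle contains the disc of radius $1/4$ around $v$, so $\|\widetilde B(v)\|\le C\mathcal E$. Green's theorem on $D=\{\|v\|\le1/4\}$ now yields

$$\int_D\operatorname{div}B\le C\mathcal E,\qquad\Big|\int_D\operatorname{curl}B-2\omega|D|\Big|\le C\mathcal E.$$

Therefore $|\omega|\le C(1+\tan\theta)\mathcal E$. Finally, $|\langle Ac-Ab,a-b\rangle|=|\langle Bv_3-Bv_2,v_1-v_2\rangle|\le C(|\omega|+\mathcal E)$. ∎

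**Lemma 2.** *The map $G$ in (4) satisfies $\|Ga-Gb\|^2\le E(a,b)$. If all Jacobians of the $A_i$ have angle at most $\theta<\pi/2$, then $G$ is $\sigma$-sectorial with*

$$\sigma=\frac{C\sqrt{1+\gamma L}}{\cos\theta}.\tag{8}$$

*Proof.* Regard $x(y)$ as an element of $\mathcal H$ with equal blocks. Put $u=y-z=(\gamma A_iz_i)_i$ and $v=G-u$. The mean of the blocks of $v$ lies in $\gamma\partial g(x)$.

Let $\Delta$ and $\Delta'$ denote differences between two pairs of inputs. The relations $y=z+u$ and $G=z-x=u+v$ give

$$\langle\Delta G,\Delta'y\rangle=\langle\Delta u,\Delta'z\rangle+\langle\Delta v,\Delta'x\rangle+\langle\Delta G,\Delta'G\rangle+\langle\Delta G,\Delta'u\rangle-\langle\Delta u,\Delta'G\rangle.$$

For $\Delta=\Delta'$, the last two terms cancel and the first three are nonnegative. Each of the three is therefore at most $E$, which proves the first claim.

For the pairs $(c,b)$ and $(a,b)$, Lemma 1 bounds the absolute value of the first term by $C\mathcal E/\cos\theta$. The second and third are each at most $\mathcal E$ in absolute value. By (7), the last two are at most $C\sqrt{\gamma L}\,\mathcal E/\cos\theta$. ∎

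### 4.2 Comparison with the flow

In Lemmas 3–7 and Theorem 1, $G$ is any monotone $1$-Lipschitz map on a Euclidean space. Let $\Phi_t$ be the flow of $\dot x=-G(x)$. Each $\Phi_t$ is nonexpansive, and consequently $\|G(\Phi_tx)\|$ is nonincreasing in $t$.

**Lemma 3.** *Let $x,u$ be any points and let $t>0$.*

*(a) If $\|Ga-Gb\|^2\le E(a,b)$ for all $a,b$, then $\|G(\Phi_tx)\|\le\|Gu\|+\|x-u\|/\sqrt t$.*

*(b) If $G$ is $\sigma$-sectorial, then $\|G(\Phi_tx)\|\le\|Gu\|+\kappa\|x-u\|/t$, where $\kappa=14\sigma$.*

*Proof.* (a) Differentiating $\|\Phi_sx-\Phi_su\|^2$ gives $\int_0^t\|G\Phi_sx-G\Phi_su\|^2ds\le\|x-u\|^2/2$. Choose a time at which the integrand is at most its mean, and use that both speeds are nonincreasing.

(b) For $r\ge0$ and $s>0$, write $x_\alpha=\Phi_{r+s\alpha}x$ and set

$$W(r,s)=\frac1{s^2}\iint\|x_\alpha-x_{\alpha'}\|^2,\qquad \bar E=\iint E(x_\alpha,x_{\alpha'}),$$

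with integration over $(\alpha,\alpha')\in[0,1]^2$. Then $\partial_rW=-2\bar E/s^2$. Since $x_\alpha-x_{\alpha'}=s\int_\alpha^{\alpha'}Gx_\xi\,d\xi$, inequality (3) gives

$$-\partial_sW=\frac2{s^2}\iint\Big[\alpha E(x_\alpha,x_{\alpha'})+\int_\alpha^{\alpha'}\langle Gx_\xi-Gx_{\alpha'},x_\alpha-x_{\alpha'}\rangle\,d\xi\Big]\le\frac{2(1+3\sigma)}{s^2}\bar E.$$

Hence $r\mapsto W(r,(t-r)/(4\sigma))$ is nonincreasing. Its limit as $r\uparrow t$ is $\|G(\Phi_tx)\|^2/6$.

At $r=0$, write $x_\alpha=\Phi_{s\alpha}u+h_\alpha$, where $\|h_\alpha\|\le\|x-u\|$. We have $\|\Phi_{s\alpha}u-\Phi_{s\alpha'}u\|\le s|\alpha-\alpha'|\,\|Gu\|$ and $\iint\|h_\alpha-h_{\alpha'}\|^2\le2\|x-u\|^2$. Minkowski's inequality gives

$$\sqrt{6W(0,s)}\le\|Gu\|+\sqrt{12}\,\|x-u\|/s.$$

Take $s=t/(4\sigma)$. ∎

Fix a number $\varphi\ge\beta$, and write $\rho(U)=\|G(U)\|_2+\varphi$. A *reference at index $j$* is a square-integrable $\mathcal F_j$-measurable point.

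**Lemma 4.** *Let $U$ be a reference at index $j\le n$, and let $t=\sum_{k=j}^{n-1}\tau_k$. Then*

$$\|y^n-\Phi_tU\|_2\le\|y^j-U\|_2+2\beta t+2\Big(\sum_{k=j}^{n-1}\tau_k^2\big[\rho(y^k)^2/p+\rho(U)^2\big]\Big)^{1/2}.$$

*Proof.* Consider step $k$ and drop its index. Let $u_s$, $0\le s\le\tau$, be the corresponding part of the flow from $U$. Its speed is at most $\|GU\|$. Monotonicity gives

$$\|u_\tau-y\|^2\le\|u_0-y\|^2-2\int_0^\tau\langle Gy,u_s-y\rangle\,ds.$$

Expanding the square and using (6), we obtain

$$\mathbb E[\|y-\tau v-u_\tau\|^2\mid\mathcal F_k]\le\|y-u_0\|^2+2\int_0^\tau\langle Gy,u_\tau-u_s\rangle\,ds+2\tau\langle b,u_\tau-y\rangle+\frac{\tau^2}{p}\|Gy+b\|^2.$$

The two middle terms are at most $\tau^2(\|Gy\|+2\|b\|)\|GU\|+2\tau\|b\|\,\|y-u_0\|$. So the root mean square distance $D_k$ between iterate and flow satisfies

$$D_{k+1}^2\le D_k^2+2\tau_k\beta D_k+2\tau_k^2\big[\rho(y^k)^2/p+\rho(U)^2\big].$$

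Sum these inequalities and solve the resulting quadratic inequality for $\max_kD_k$. ∎

### 4.3 Acceleration

**Lemma 5.** *Let $G$ be $\sigma$-sectorial, let $H_*\ge1$, and take $\varphi=4\kappa\beta\log(2H_*)$. There are absolute constants $\varepsilon,\delta_0,\Lambda$ with the following property. Suppose $(\tau_j,\dots,\tau_{n-1})=\mathsf B(H)$ with $H\le H_*$. For a reference $U$ at index $j$, put $Z=\rho(U)+\kappa\|y^j-U\|_2/H$. Then*

$$\rho(y^n)\le\Lambda Z,\qquad\sum_{k=j}^{n-1}\frac{\tau_k^2\rho(y^k)^2}{p}\le\delta^2H^2Z^2,\qquad\sum_{k=j}^{n-1}\tau_k^2\le\delta^2H^2.\tag{9}$$

*For short blocks, (9) holds with $5$ in place of $\Lambda$ and $\varepsilon\delta^2$ in place of $\delta^2$.*

*Proof.* We use induction on the recursion defining $\mathsf B(H)$.

*Step 1: short blocks.* Let $\rho_*=\max_{j\le k\le n}\rho(y^k)$. We have $32\beta\le\varphi\le\rho(U)$. Lemma 4 and the Lipschitz property give

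$$\rho_*\le2\rho(U)+\|y^j-U\|_2+\frac{32}{\sqrt{pm}}\big(\rho_*+\rho(U)\big).$$

Since $pm\ge64^2$, it follows that $\rho_*\le5\rho(U)+2\|y^j-U\|_2\le5Z$. The other two bounds follow from $\sum\tau_k^2=H^2/m$.

*Step 2: the residual at the nodes of a ramp.* Consider a ramp of length $T$. Let $Y_l$ be the iterate at node $s_l$, and let $V$ be a reference at the start of the ramp. Put

$$Z_V=\rho(V)+\frac{\kappa\|Y_0-V\|_2}{T},\qquad q=\max_l\frac{(1+s_l)\rho(Y_l)}{T}.$$

Apply (9) to each piece with its own starting point as reference. Lemma 4 then shows that, for $h\le h'$ and any reference $V'$ at node $s_h$,

$$\|Y_{h'}-\Phi_{s_{h'}-s_h}V'\|_2\le\|Y_h-V'\|_2+2\beta(s_{h'}-s_h)+2\delta\Big(\sum_{l=h+1}^{h'}\ell_l^2\big[\rho(Y_{l-1})^2+\rho(V')^2\big]\Big)^{1/2}.\tag{10}$$

By (5), we have $s_{l-1}\ge l-1$. Also, $\ell_l\ge16$ implies $\ell_l\le8\varepsilon s_{l-1}^2/T$. Consequently

$$\sum_{\ell_l<16}\frac{\ell_l^2}{(1+s_{l-1})^2}\le422,\qquad\sum_{\ell_l\ge16}\frac{\ell_l^2}{(1+s_{l-1})^2}\le8\varepsilon.\tag{11}$$

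Fix $l\ge1$ and put $r=s_l$. We choose distances backwards from $r$, starting with $d_1=\ell_l$. While $d_i\le r/24$, let $d_{i+1}$ be the least number at least $2d_i$ for which $r-d_{i+1}$ is a node. By (5),

$$2d_i\le d_{i+1}\le2d_i+4w(r-2d_i)\le2d_i+8d_1+8\varepsilon d_i\le12d_i\le r/2.$$

The process stops at an index $I\le1+\log_2T$ with $d_I>r/24$.

Let $X_i$ be the iterate at node $r-d_i$. Define

$$V_I=\Phi_{r-d_I}V,\qquad V_i=\Phi_{d_{i+1}-d_i}X_{i+1}\quad(i<I),\qquad D_i=\|X_i-V_i\|_2.$$

Then $\rho(V_I)\le\rho(V)$, and Lemma 3(b) gives $\rho(V_i)\le\rho(V_{i+1})+2\kappa D_{i+1}/d_{i+1}$. Apply the first bound in (9) to piece $l$ with reference $V_1$. This yields

$$\rho(Y_l)\le\Lambda_l\Big(\rho(V)+2\kappa\sum_{i=1}^I\frac{D_i}{d_i}\Big),\tag{12}$$

where $\Lambda_l=5$ if piece $l$ is short, and $\Lambda_l=\Lambda$ otherwise.

For $i=I$, inequalities (10) and (11) give

$$D_I\le\|Y_0-V\|_2+2\beta r+C\delta qT+2\delta r\rho(V).$$

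For $i<I$, all nodes involved lie in $[r/2,r]$, so $\rho\le2qT/r$ at each of them. By (5), the pieces involved have length at most $C(d_1+d_{i+1}^2/T)$. Hence (10) gives

$$\frac{D_i}{d_i}\le24\beta+C\delta\,\frac{qT}{r}\Big(\sqrt{d_1/d_i}+\sqrt{d_i/T}\Big).$$

The square roots have bounded sum, because the $d_i$ at least double and do not exceed $T$. Moreover, $\kappa\beta I\le C\varphi\le CZ_V$ and $\kappa\delta=\delta_0\le1$. Substitution in (12) proves

$$\rho(Y_l)\le C_1\Lambda_l\,(Z_V+\delta_0q)\,\frac{T}{1+s_l}.\tag{13}$$

The absolute constant $C_1\ge1$ does not depend on $\varepsilon$, $\delta_0$ or $\Lambda$.

*Step 3: closing the estimate.* Choose

$$\Lambda=600C_1^2,\qquad\delta_0=\frac1{2C_1\Lambda}.$$

The Lipschitz property gives $\rho(Y_0)\le TZ_V$. Together with (13), this implies $q\le C_1\Lambda Z_V+q/2$. Thus $q\le2C_1\Lambda Z_V$, and so $\delta_0q\le Z_V$.

The last piece has length at most $4w(T)=4$, so it is short. Therefore (13) gives a bound that does not involve $\Lambda$:

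$$\rho(Y_M)\le10C_1Z_V.\tag{14}$$

By (9), its improved form for short blocks, and (11), we also have

$$\sum_{\text{ramp}}\frac{\tau_k^2\rho(y^k)^2}{p}\le430\,\varepsilon\delta^2T^2q^2\le C\varepsilon\delta^2T^2Z_V^2.\tag{15}$$

*Step 4: the whole block.* For the first ramp, take $V=U$. Then $Z_V\le3Z$, and the endpoint $Y$ of this ramp satisfies $\rho(Y)\le30C_1Z$.

The long step has root mean square length at most $\eta H\rho(Y)/\sqrt p=\delta\sqrt\varepsilon H\rho(Y)$. For the second ramp, take $V=Y$. Then

$$Z_V\le(1+3\delta_0\sqrt\varepsilon)\rho(Y)\le60C_1Z.$$

Now (14) gives $\rho(y^n)\le600C_1^2Z=\Lambda Z$.

By (15), the two ramps and the long step contribute at most $C_2\varepsilon\delta^2H^2Z^2$ to the second expression in (9), where $C_2$ is absolute and independent of $\varepsilon$. Choose $\varepsilon=\min(1/9,1/C_2)$. Finally, $\sum\tau_k^2\le2\delta^2T^2+\eta^2H^2\le\delta^2H^2$. ∎

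**Lemma 6.** *The block $\mathsf B(H)$ has at most $(m+1)H^{1-\chi}$ steps, where $\chi=c\sqrt p/\sigma\le1/4$.*

*Proof.* By (5) and $H\le3T$,

$$\sum_l\frac{\ell_l}{T}\Big(\frac H{\ell_l}\Big)^{1/4}\le\frac1T\int_0^T\Big(\frac{2H}{w(s)}\Big)^{1/4}ds\le2\sqrt2\,(6/\varepsilon)^{1/4}=:C_3.$$

Set $\chi=\eta/(4\log C_3)$. Jensen's inequality gives

$$2\sum_l\ell_l^{1-\chi}=(1-\eta)H^{1-\chi}\sum_l\frac{\ell_l}{T}\Big(\frac H{\ell_l}\Big)^{\chi}\le(1-\eta)C_3^{4\chi}H^{1-\chi}\le H^{1-\chi}.$$

By induction, $\mathsf B(H)$ contains at most $H^{1-\chi}$ short blocks. Each has $m$ steps. There are fewer long steps than short blocks, because every internal node of the recursion has at least two children. ∎

**Theorem 1.** *Let $G$ be $1$-Lipschitz and $\sigma$-sectorial, let $G(y^*)=0$, and put $R=\|y^0-y^*\|$. For every $K\ge C\sigma^2/p$, there is a schedule depending only on $K,\sigma,p$ for which recursion (6) satisfies*

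$$\|G(y^K)\|_2\le C\sigma\Big[R\Big(\frac{\sigma^2}{pK}\Big)^{1+\chi}+\beta\log K\Big],\qquad\chi=\frac{c\sqrt p}{\sigma}.\tag{16}$$

*Proof.* Take $H=H_*=(K/(m+1))^{1/(1-\chi)}$. By Lemma 6, $\mathsf B(H)$ has at most $K$ steps, and we pad it with zeros. Apply Lemma 5 with $U=y^*$. The claim follows from $m+1\le C\sigma^2/p$ and $(K/(m+1))^{1+\chi}\le H\le K^{4/3}$. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold, and suppose all Jacobians of the $A_i$ have angle at most $\theta<\pi/2$. For any $\gamma>0$, take $\sigma$ from (8) and $\lambda_k=\tau_k/p$, with $(\tau_k)$ from Theorem 1. Then Algorithm 1 satisfies (16) with $\beta=2\nu$. Moreover, the gradient mapping*

$$\mathcal G_\gamma(x)=\frac1\gamma\Big(x-\operatorname{prox}_{\gamma g}\Big(x-\frac\gamma N\sum_iA_i(x)\Big)\Big)$$

*satisfies $\gamma\|\mathcal G_\gamma(x^K)\|_2\le(2+\gamma L)\big(\|G(y^K)\|_2+2\nu\big)$.*

*Proof.* The first claim follows from Lemma 2 and Theorem 1. For the second, write $x^K=\operatorname{prox}_{\gamma g}\big(\frac1N\sum_i(z_i^K-\gamma A_iz_i^K)+\xi\big)$, where $\|\xi\|_2\le2\nu$. Nonexpansiveness gives $\gamma\|\mathcal G_\gamma(x^K)\|\le(1+\gamma L)\|G(y^K)+b^K\|+\|\xi\|$. ∎

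**Corollary 2.** *Let each client map $P_i$ be a composition of $n$ maps $I-\nabla\psi$, with each $\psi$ convex and $1$-smooth. Suppose $P=\frac1N\sum_iP_i$ has a fixed point. For each $K$, there are predetermined server learning rates such that $x^{k+1}=x^k+\lambda_k(Px^k-x^k)$ satisfies $\|x^K-Px^K\|=O(K^{-1-c/n})$.*

The permitted factors include gradient steps of size at most $1/L$ on $L$-smooth convex losses, proximal steps and convex projections. The corollary therefore covers deterministic FedAvg and FedProx with full participation and arbitrary heterogeneity. The FedAvg displacement need not be a gradient (Charles and Rush, 2022).

*Proof.* Fix a client. Let $x_j$ be the input of its $j$-th factor and let $u_j=\nabla\psi_j(x_j)$. Then $G_i=I-P_i=\sum_ju_j$, and

$$\langle\Delta G_i,\Delta'x\rangle=\sum_j\langle\Delta u_j,\Delta'x_j\rangle+\sum_{l<j}\langle\Delta u_j,\Delta'u_l\rangle.$$

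Put $E_j=\langle\Delta u_j,\Delta x_j\rangle\ge\|\Delta u_j\|^2$. For $\Delta=\Delta'$, the identity gives $E\ge\frac12\sum_jE_j$. For a triple of points, its right side is at most $\frac{n+1}2\sum_j\mathcal E_j\le(n+1)\mathcal E$ in absolute value. So each $G_i$ is $(n+1)$-sectorial. The same holds for the $1$-Lipschitz map $(I-P)/2$. Apply Theorem 1 with $p=1$ and $\beta=0$. ∎

### 4.4 The gap theorem

We first need a last-iterate bound that holds with no sector condition.

**Lemma 7.** *Suppose $\|Ga-Gb\|^2\le E(a,b)$ for all $a,b$, $G(y^*)=0$, and $\beta=0$. For $K\ge2$, a constant step depending only on $K$ and $p$ gives $\|G(y^K)\|_2\le CR\log K/\sqrt{pK}$.*

*Proof.* Take $\varphi=0$ and $\tau_k=1/n$, where $n$ is a positive integer. Put

$$t_k=k/n,\qquad\mu=(pn)^{-1/2},\qquad q=\max_{k\le K}\rho(y^k)\sqrt{1+t_k}.$$

Lemma 4 with $U=y^*$ gives

$$\|y^k-y^*\|_2\le R+C\mu q\sqrt{\log K}.\tag{17}$$

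This also bounds $\rho(y^k)$, which suffices when $t_k\le4$.

Suppose $t=t_k>4$. Let $d_0=0$ and $d_i=2^{i-1}$ for $1\le i\le I$, where $t/4<d_I\le t/2$. Let $X_i$ be the iterate at time $t-d_i$. Set $V_I=y^*$ and $V_i=\Phi_{d_{i+1}-d_i}X_{i+1}$ for $i<I$, and put $D_i=\|X_i-V_i\|_2$.

Inequality (17) bounds $D_I$, and Lemma 4 gives $D_i\le C\mu q\sqrt{d_{i+1}/t}$ for $i<I$. Chaining Lemma 3(a), we obtain

$$\rho(y^k)\le D_0+\sqrt2\sum_{i=1}^I\frac{D_i}{\sqrt{d_i}}\le\frac{C(R+\mu q\log K)}{\sqrt t}.$$

Thus $q\le C(R+\mu q\log K)$. Choose $n=\lceil C'\log^2K/p\rceil$ with a large absolute constant $C'$. Then $q\le CR$, and $\rho(y^K)\le CR\sqrt{n/K}$. ∎

**Lemma 8.** *If $P$ is a real polynomial of degree at most $n$ and $0\le\alpha<\pi/2$, then*

$$|P'(0)|\le Cn^{2-2\alpha/\pi}\max_{0\le s\le1}|P(se^{\mathrm i\alpha})|.$$

*Proof.* Normalize the maximum to be $1$. By conjugation and Chebyshev's growth bound, $|P(se^{\pm\mathrm i\alpha})|$ is at most $1$ for $s\le1$ and at most $(4s)^n$ for $s>1$.

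Each sector cut out by these rays has opening $\pi/h$, where $h\ge h_0:=\pi/(2\pi-2\alpha)\ge1/2$. Map it to the right half-plane by $\xi=(\pm z)^h$. The function $\log|P|$ is subharmonic and grows at most logarithmically. It is therefore at most the Poisson integral of its boundary majorant $n\mathbf 1_{|t|>1}\log(4t^2)$.

For $|\xi|\le1/2$ and $|t|>1$, the Poisson kernel is at most $4|\xi|/(\pi t^2)$. Hence $\log|P(z)|\le Cn|z|^{h_0}$ for $|z|\le1/4$. Apply Cauchy's estimate on the circle of radius $n^{-1/h_0}/4$. ∎

Fix $\gamma,L>0$ and $p\in(0,1]$. Define the optimal rate of Algorithm 1 without compression by

$$r_K(\mathfrak A)=\inf_{\lambda\in\mathbb R^K}\ \sup\ \frac{\|G(y^K)\|_2}{\|y^0-y^*\|}.$$

The supremum runs over all solvable problems (1) with $L$-Lipschitz operators $A_i\in\mathfrak A$, all starts $y^0\ne y^*$, and all sampling laws allowed by Assumption 2.

**Theorem 2.** *Let $\mathfrak A$ be an admissible class of angle $\theta$.*

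*(a) If $\theta=\pi/2$, then for all large $K$,*

$$\frac1{2\sqrt{pK}}\le r_K(\mathfrak A)\le\frac{C\log K}{\sqrt{pK}}.$$

*(b) If $\theta<\pi/2$, then $e_K=-\log r_K(\mathfrak A)/\log K$ satisfies*

$$1+\frac{c\sqrt p\cos\theta}{\sqrt{1+\gamma L}}\le\liminf_{K\to\infty}e_K\le\limsup_{K\to\infty}e_K\le1+\frac2\pi\arcsin(\sqrt p\cos\theta).$$

*Proof.* The upper bounds on $r_K$ follow from Lemmas 2 and 7 in case (a), and from Corollary 1 in case (b). We prove the lower bounds.

*Planar instances.* We first show that, if $\theta>0$, every positive multiple of $e^{\mathrm i\theta}$ is a limit of linear members of $\mathfrak A$.

For $0<\theta'<\theta$, choose a Jacobian $M$ and vectors $x,y$ that violate (2) at $\theta'$. With $T=[x\ y]$, write $T^\top MT=S+\omega J\in\mathfrak A$, where $S$ is symmetric and positive semidefinite. Then

$$2|\omega|>\tan\theta'\operatorname{tr}S\ge2\tan\theta'\sqrt{\det S}.$$

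A further congruence by a $2\times2$ matrix $B$ produces $B^\top SB+\omega(\det B)J$.

- If $S$ is invertible, this gives all positive multiples of $e^{\mathrm i\theta''}$ for some $\theta''\in(\theta',\theta]$.
- If $S$ is singular, then $\theta=\pi/2$. Congruences of fixed determinant can shrink $S$ to zero, so all multiples of $J$ are limits.

Letting $\theta'\uparrow\theta$ proves the claim. For a fixed schedule, the residual is continuous in the matrix. We may therefore use these limits as instances whenever their norm is less than $L$.

Take identical clients on $\mathbb C$ with equal starting points. In each round, let all of them participate with probability $p$, and none otherwise. Let $\gamma A_i$ be multiplication by $\zeta$, and let $\gamma g(x)=h|x|^2/2$ with $h\ge0$. Then

$$G(y)=\mu y,\qquad\mu=\frac{\zeta+h}{(1+\zeta)(1+h)},$$

and

$$\frac{\|G(y^K)\|_2^2}{\|y^0\|^2}=|\mu|^2\prod_{k<K}\big(1-2p\lambda_k\operatorname{Re}\mu+p\lambda_k^2|\mu|^2\big).\tag{18}$$

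*Case (a).* Take $h=0$ and $\zeta$ purely imaginary. Then $\operatorname{Re}\mu=|\mu|^2$, so each factor in (18) is at least $1-p|\mu|^2$. For large $K$, we may choose $|\mu|^2=1/(2pK)$. The product is then at least $1/2$, which gives the lower bound.

*Case (b).* If $\theta>0$, fix $\theta'\in(0,\theta)$. With $\zeta=re^{\mathrm i\theta}$, the map $(r,h)\mapsto\mu$ has the invertible derivative $(r,h)\mapsto re^{\mathrm i\theta}+h$ at the origin. By the inverse function theorem, there is $s_0>0$ such that every $\mu=se^{\mathrm i\theta'}$ with $0<s\le s_0$ is attained with $0<r<\gamma L$ and $h>0$. If $\theta=0$, take $\theta'=0$. These values of $\mu$ are then attained with $\zeta=0$, and the zero map belongs to $\mathfrak A$.

Define $\alpha\in[0,\pi/2)$ by $\cos\alpha=\sqrt p\cos\theta'$. Each factor in (18) equals $|1-\sqrt p\,\lambda_kse^{\mathrm i\alpha}|^2$, so random participation acts as an additional rotation. Apply Lemma 8 to

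$$P(z)=z\prod_{k<K}(1-\sqrt p\,s_0\lambda_kz).$$

Since $P'(0)=1$, we obtain $r_K\ge c\,s_0(K+1)^{-(2-2\alpha/\pi)}$. Finally, $2-2\alpha/\pi=1+\frac2\pi\arcsin(\sqrt p\cos\theta')$. Let $\theta'\to\theta$. ∎

## 5 Discussion

**Unbounded relaxation is necessary.** Suppose $|\lambda_k|\le2$ for all $k$. Taking $\zeta=0$ and $\mu=1/(8K)$ in (18) gives a residual of at least $R/(12K)$. The customary range therefore cannot give an exponent above $1$ for any admissible class.

**The gap holds for every fixed sampling law.** For the identical linear clients above and any law in Assumption 2, we have $\mathbb Ey^K=\prod_k(1-p\lambda_k\mu)\,y^0$. By Jensen's inequality, the lower bounds on $r_K$ remain valid with $p$ replaced by $1$. The two regimes therefore also occur for uniform cohorts of fixed size. Only the sharpness of the dependence on $p$ uses correlated participation.

**A compression floor is unavoidable.** Take $N=d=1$, $g=0$ and $A(x)=L(x-\nu)$, and let $Q$ round to $2\nu\mathbb Z$. Then $|\mathcal G_\gamma(x^k)|\ge L\nu$ in every round, for every schedule. Theorem 1 of Xue and Wang also contains a floor, because its constant $M_4$ is proportional to $K$. Corollary 1 shows that the compression term grows at most logarithmically in $K$, although the largest relaxation parameter grows polynomially.

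**Limitations.** The gain in the exponent is determined only up to an absolute factor for $\gamma\le1/L$, and our constant $c$ is very small. The schedule is not tuned for practice, and it requires $K$, $p$ and a bound on $\sigma$. For convex minimization, momentum methods have larger exponents, as do silver schedules where they apply. The results assume monotonicity, so they do not cover general non-convex losses.

## 6 Conclusion

We have characterized the admissible problem classes on which relaxation accelerates federated Douglas–Rachford splitting. If the linearizations of a class approach a planar rotation, no predetermined schedule improves the exponent $1/2$. Otherwise, a predetermined schedule achieves an exponent above $1$ on the whole nonlinear class, for every step size and participation probability. For $\gamma\le1/L$, the optimal excess over $1$ has order $\sqrt p\cos\theta$.
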